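# Sharp Optimality Gaps in Robust Mean Field LQG Social Control: Before, At and Beyond Riccati Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract** – Wang, Huang and Zhang studied $N$ cooperating LQG agents that observe only their own states and face a common drift, chosen as the worst response to their control processes. Over a finite horizon they bounded the per-agent loss of decentralization by $O(N^{-1/2})$, assuming among other things that a nonsymmetric Riccati equation is solvable. This means that a certain determinant has no zero. We remove that assumption: under the standard sign conditions and uniform concavity in the drift, the loss $O(N^{-1/2})$ is always attainable. For nondegenerate noise and i.i.d. nondegenerate Gaussian initial states, we also prove lower bounds. If the determinant vanishes at the initial time, no decentralized control improves on the order $N^{-1/2}$. If it changes sign, every affine control loses a positive constant. If in addition its zeros are simple and interior, the least loss over all decentralized controls has exact order $(\log N)^{1/3}N^{-2/3}$. This order is attained by using the worst-case drift as a zero-error broadcast channel. One two-dimensional system exhibits the orders $N^{-1}$, $N^{-1/2}$ and $(\log N)^{1/3}N^{-2/3}$ as its horizon grows.

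## I. Introduction

### A. Background and Motivation

Mean field social control asks how closely agents with local information can approach the optimum of a central planner. For LQG models, Huang, Caines and Malhamé [2] obtained a per-agent loss $O(N^{-1/2})$. Arabneydi and Mahajan [3] and Huang and Yang [4] obtained $O(1/N)$ in models without an adversary.

J. Huang and M. Huang [5] studied mean field games with an unknown common drift. Wang, Huang and Zhang [1] treated the social problem, and allowed the drift to use the information of all agents. Their finite-horizon result [1, Theorem 2.4] gives the loss $O(N^{-1/2})$. Besides uniform concavity in the drift, it assumes convexity of the reduced problem, solvability of a consistency system (A3), and solvability of a nonsymmetric Riccati equation (A4). Asymptotically optimal strategies for related robust models appear in [6]–[8], and a nonlinear theory of robust mean field control in [9]. We know of no earlier lower bound for the problem of [1].

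In view of [3], [4], one might expect that the true rate is $1/N$ and that (A4) is a technicality. We show that the rate is $O(1/N)$ under (A4), but that the failure of (A4) changes both the best rate and the nature of good controls.

### B. Challenge and Contribution

The worst-case drift anticipates future controls, so the closed loop is a forward-backward stochastic differential equation (FBSDE). When (A4) fails and the noise is nondegenerate, the FBSDE of the natural linear law has no square-integrable solution. A sign change of the associated determinant survives small changes of the gain, so a different kind of control is needed. A lower bound, in turn, must cover nonlinear, asymmetric and history-dependent controls, whose observations depend on the controls of all the other agents.

Under (A0), (A1) and (A2′) below, the contributions are as follows.

(i) The loss $O(N^{-1/2})$ is attainable without (A3), (A4) or a convexity hypothesis (Theorem 2.1).

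(ii) For nondegenerate Gaussian data, this order is optimal when the determinant vanishes at time zero. It is also the best order that holds uniformly over the horizons satisfying (A4) in one fixed system (Theorem 3.1 and Section IV).

(iii) For such data, a sign change of the determinant forces every affine control to lose a constant (Theorem 3.2). If all zeros are also simple and interior, the least loss is of exact order $(\log N)^{1/3}N^{-2/3}$ (Theorems 2.1 and 3.1).

Several ideas come from elsewhere. Reading a linear FBSDE forward and testing a determinant is classical [10, Ch. 2]. The advantage of nonlinear signalling in LQG teams goes back to Witsenhausen [11]. Correcting rare decoding errors by ever larger signals is the idea of the feedback codes in [12], [13], and zero error with bounded expected energy is obtained in [13]. Here the transmitter is an optimizing adversary, the signal must be a martingale, and $N$ receivers must agree.

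### C. Organization and Notation

Section II reduces the problem and designs the controls. Section III gives the lower bounds, Section IV an example, and Section V conclusions.

*Notation:* We write $v^{(N)}=\frac1N\sum_i v_i$, $\|v\|^2=\mathbb E\int_0^T|v|^2dt$, $\|v\|_N^2=\frac1N\sum_i\|v_i\|^2$ and $|x|_Q^2=x^TQx$. The completed filtration of all initial states and Brownian motions is $(\mathcal F_t)$, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. A superscript $+$ denotes the pseudoinverse. Positive constants $c,C$ do not depend on $N$ or on the control, and $\asymp$ means equality up to such constants.

## II. Mean Field Social Control over a Finite Horizon

For $1\le i\le N$, $N\ge 2$, agent $i$ has state $x_i\in\mathbb R^n$ and cost given by
$$dx_i=(Ax_i+Bu_i+Gx^{(N)}+f)\,dt+\sigma\,dW_i,$$
$$J_i=\tfrac12\mathbb E\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_{R_1}^2-|f|_{R_2}^2\big)dt+\tfrac12\mathbb E|x_i(T)|_H^2 .$$
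The coefficients are constant and the $W_i$ are independent Brownian motions. Controls and drifts are progressively measurable and square integrable. Put $\bar Q=(I-\Gamma)^TQ(I-\Gamma)$. We keep three assumptions of [1] throughout.

**(A0)** The $x_i(0)$ are independent of each other and of the noises. They have a common mean $\bar x_0$ and uniformly bounded second moments.

**(A1)** $Q,H\ge0$ and $R_1,R_2>0$.

**(A2′)** There is $\delta>0$ such that, whenever $\dot y=(A+G)y+f$ and $y(0)=0$,
$$\int_0^T(|f|_{R_2}^2-|y|_{\bar Q}^2)\,dt-|y(T)|_H^2\ge\delta\int_0^T|f|^2dt .$$

For each $u=(u_1,\dots,u_N)$, the sum $\sum_iJ_i$ then has a unique maximizer $f^u$. Denote the maximum by $J^{\rm wo}(u)$ and the resulting states by $x_i$. Call $u$ *decentralized* if each $u_i$ is adapted to the completed filtration of this $x_i$. Call it *affine* if
$$u_i(t)=c_i(t)+k_i^0(t)x_i(0)+\int_0^tk_i^1(t,s)\,dx_i(s)$$
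with deterministic square-integrable coefficients, which may depend on $i$ and $N$. The loss is
$$L(u)=\tfrac1N\big(J^{\rm wo}(u)-\inf_vJ^{\rm wo}(v)\big),$$
where $v$ ranges over all controls. Let $L_N$ and $L_N^{\rm aff}$ be the infima of $L$ over decentralized and affine controls.

**Remark 2.1.** This is the sense in which [1] evaluates its strategies. The drift responds to the control *processes*, and a feedback law is realized by a solution of the closed-loop FBSDE. Our lower bounds hold for every such solution. Our upper bounds construct one, and we do not claim uniqueness for the nonlinear closed loop. A drift optimized against the feedback *maps* would define a different problem.

### A. The Worst-Case Drift and a Terminal Constraint

The optimal control, drift and states are linear in $(x(0),\sigma W,\eta)$. Subtracting the deterministic solution for $x_i(0)=\bar x_0$, $\sigma=0$ changes neither $L$ nor the filtrations. Hence we assume $\bar x_0=0$ and $\eta=0$. Let
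$$\dot K+A^TK+KA-KBR_1^{-1}B^TK+Q=0,\qquad K(T)=H,$$
and put $F=R_1^{-1}B^TK$, $\bar A=A-BF$. The law of [1] is now $\hat u_i=-Fx_i$. Let $\Phi(t,s)$ be the transition matrix of $\mathbb A$, and define $U,V$ by
$$\mathbb A=\begin{bmatrix}\bar A+G&R_2^{-1}\\-\bar Q&-(A+G)^T\end{bmatrix},\qquad[-V(t),\,U(t)]=[-H,\,I]\,\Phi(T,t).$$
These functions are real analytic, with $U(T)=I$, $V(T)=H$ and
$$\dot U=VR_2^{-1}+U(A+G)^T,\qquad\dot V=-V(\bar A+G)-U\bar Q.\tag{1}$$
Since $[-V,U]$ has full row rank, there is $c_0>0$ such that
$$|\lambda^TU(t)|+|\lambda^TV(t)|\ge c_0\quad\text{for all } t \text{ and all unit vectors }\lambda.\tag{2}$$
By (1), $S=U^{-1}V$ solves
$$\dot S+(A+G)^TS+S(\bar A+G)+SR_2^{-1}S+\bar Q=0,\qquad S(T)=H.\tag{3}$$
Conversely, a solution of (3) gives $V=US$ and a linear equation for $U$. So (3) is solvable on $[0,T]$ if and only if

**(A4)** $\det U(t)\ne0$ for $0\le t\le T$.

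**Remark 2.2.** In the notation of [1], $S=-(P+\tilde P)$, and (3) is the equation for $\tilde P$ in their (A4). The arXiv version prints the term $PBR_1^{-1}B^TK$ with a plus sign. Substituting $\hat u_i=-Fx_i$ gives a minus sign, and we use the corrected form. If $n=1$, then $BF\ge0$ and comparison gives $0\le S\le-P$, so (A4) follows from (A2′).

Write $\xi=x^{(N)}$, $w=\sigma W^{(N)}$ and $\psi_i=u_i+Fx_i$. Given $\psi$, a variable $p_0\in L^2(\mathcal F_0)$, and a square-integrable martingale $m$ with $m(0)=0$, consider the forward equations
$$d\begin{bmatrix}\xi\\p\end{bmatrix}=\mathbb A\begin{bmatrix}\xi\\p\end{bmatrix}dt+\begin{bmatrix}B\psi^{(N)}dt+dw\\dm\end{bmatrix},\qquad p(0)=p_0,\tag{4}$$
$$dx_i=(\bar Ax_i+B\psi_i+g)\,dt+\sigma\,dW_i,\qquad g=G\xi+R_2^{-1}p.\tag{5}$$

**Lemma 2.1.** Through (4), (5), $u_i=\psi_i-Fx_i$ and $f^u=R_2^{-1}p$, the controls $u$ correspond exactly to the triples $(\psi,p_0,m)$ satisfying
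$$U(0)p_0-V(0)\xi(0)+\int_0^T(U\,dm-V\,dw)=\int_0^TVB\psi^{(N)}dt.\tag{6}$$
Moreover, with
$$\mathcal E=\|\psi\|_N^2+\mathbb E|p_0|^2+\mathbb E|m(T)|^2+1/N,$$
we have $L(u)+1/N\asymp\mathcal E$ and $\|g\|^2\le C\mathcal E$.

*Proof.* The first-order condition for the strictly concave drift problem is $f=R_2^{-1}p$, where (4) holds and $p(T)=H\xi(T)$. By Itô's formula,
$$d(Up-V\xi)=-VB\psi^{(N)}dt+U\,dm-V\,dw.\tag{7}$$
Thus the terminal condition is (6). Conversely, the average of (5) solves the same linear equation as $\xi$. So a triple satisfying (6) yields a control together with its worst-case drift.

Split the social cost into the cost of the deviations $x_i-\xi$ and that of the mean. The deviations do not involve $f$. By completion of squares, their cost per agent is a constant plus $\frac12\|R_1^{1/2}(\psi-\psi^{(N)})\|_N^2$, and this term can be made zero for any $u^{(N)}$.

The maximized mean cost is a bounded quadratic functional of $u^{(N)}$. Testing $f=0$ shows that both it and its quadratic part are at least $c\|u^{(N)}\|^2$. At $u^{(N)}=0$ it is $O(1/N)$. Its minimizer $\bar u^*$ therefore satisfies $\|\bar u^*\|^2\le C/N$, and
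$$L(u)\asymp\|\psi-\psi^{(N)}\|_N^2+\|u^{(N)}-\bar u^*\|^2.\tag{8}$$

By (A2′), $\|f^u\|^2\le C(\|u^{(N)}\|^2+1/N)$. Linear SDE and BSDE estimates give the same bound for $\sup_t\mathbb E|\xi|^2$, $\|\psi^{(N)}\|^2$, $\mathbb E|p_0|^2$ and $\mathbb E|m(T)|^2$. Conversely, (4) gives $\|\xi\|^2+\|p\|^2\le C\mathcal E$, and hence $\|u^{(N)}\|^2+\|g\|^2\le C\mathcal E$. Together with (8), this proves the lemma. $\square$

### B. Decentralized Strategy Design

Near a zero of $\det U$, balancing the noise in (6) by $m$ is expensive. We move that part of the noise to the right side of (6).

Fix $0<t_1<t_2<T$ with $U$ invertible on $[t_1,T]$. Let $\mathcal R$ be the span of the ranges of $V(t)B$, $0\le t\le T$. By analyticity, $\mathcal R$ is the range of $\mathcal G=\int_{t_2}^TVBB^TV^Tdt$. For a matrix $\Lambda$ with range in $\mathcal R$ and $\alpha>0$, put
$$[-V_\alpha,U_\alpha](t)=[-V,U](t)-\mathbf 1_{t\le t_1}\,\alpha\Lambda[I,0]\Phi(t_1,t).$$

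**Lemma 2.2.** (i) $\operatorname{Range}U(t)+\mathcal R=\mathbb R^n$ for every $t$.

(ii) $\Lambda$ can be chosen so that $|U_\alpha(0)^{-1}|\le C/\alpha$ for small $\alpha$. If $U(0)$ is invertible, we take $\Lambda=0$.

*Proof.* (i) Assumption (A2′) holds on $[t,T]$ as well. Solve the noiseless drift problem there with $u=0$ and any initial state $\xi(t)$. By (7), $U(t)p(t)-V(t)\xi(t)\in\mathcal R$. Hence $\operatorname{Range}V(t)\subset\operatorname{Range}U(t)+\mathcal R$, and (2) gives (i).

(ii) Let $v\in\ker U(0)$ and $(\xi,p)(t)=\Phi(t,0)(0,v)$. Then $Up=V\xi$ throughout. If $\xi(t_1)=0$, then $p(t_1)=0$ and so $v=0$. Thus the block $\Phi_{12}(t_1,0)$ is injective on $\ker U(0)$.

By (i), choose $\Lambda$ so that $E=\Lambda\Phi_{12}(t_1,0)$ maps this kernel onto a complement of $\operatorname{Range}U(0)$. For $v'$ orthogonal to the kernel,
$$U_\alpha(0)(v'+v/\alpha)=U(0)v'-Ev-\alpha Ev'.$$
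As a map of $(v',v)$, the right side is an $O(\alpha)$ perturbation of an isomorphism. $\square$

Take $h>0$ small and $\alpha=ch$, so that $|U_\alpha-U|\le h/2$. Let $\mathcal T_h\subset[0,t_1]$ be the set where the least singular value of $U$ is below $h$. Let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$. Define
$$z=U_\alpha^{-1}V_\alpha\ \text{ off }\mathcal T_h,\qquad z=(\Pi U)^+\Pi V\ \text{ on }\mathcal T_h.$$
By Lemma 2.2(i), $z$ is bounded on $\mathcal T_h$ uniformly in $h$, and $\Pi(U_\alpha z-V_\alpha)=0$ there. Therefore
$$X=\int_{\mathcal T_h}(U_\alpha z-V_\alpha)\,dw\in\mathcal R,\qquad\mathbb E|X|^2\le C|\mathcal T_h|/N.$$
For an $\mathcal R$-valued $D\in L^2(\mathcal F_{t_2})$ with $\mathbb E_{t_1}D=X$, set
$$\begin{aligned}p_0&=U_\alpha(0)^{-1}V_\alpha(0)\xi(0),\qquad dm=z\,dw+\mathbf 1_{t>t_1}U^{-1}d(\mathbb E_tD),\\ \psi_i(t)&=\mathbf 1_{t\ge t_2}B^TV(t)^T\mathcal G^+\big(\alpha\Lambda x_i(t_1)+D\big).\end{aligned}\tag{9}$$
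Apply variation of constants to $\xi(t_1)$ in (4). For $t\ge t_1$ this gives
$$U(0)p_0-V(0)\xi(0)+\int_0^t(U\,dm-V\,dw)=\alpha\Lambda\xi(t_1)+\mathbb E_tD.\tag{10}$$
At $t=T$ this is (6). The control is decentralized if every agent knows $D$ by time $t_2$. This can be arranged because the drift reacts in advance to $\mathbb E_tD$.

**Lemma 2.3.** One can choose $D$ so that, under (9), it is almost surely a function of $x_i|_{[0,t_2)}$ for every $i$, and
$$\mathbb E|D|^2\le C\big(\sqrt{\log N}\,\mathbb E|X|+1/N\big).$$

*Proof.* See Appendix A. $\square$

### C. Asymptotic Optimality

**Theorem 2.1.** Assume (A0), (A1) and (A2′).

(i) $L_N=O(N^{-1/2})$.

(ii) If $\det U(0)\neq0$ and all zeros of $\det U$ in $[0,T]$ are simple, then $L_N=O((\log N)^{1/3}N^{-2/3})$.

(iii) If (A4) holds, then $L_N^{\rm aff}\le L(\hat u)=O(1/N)$.

*Proof.* Use (9) with Lemma 2.3. For the choices of $h$ below, $\mathbb E|p_0|^2$, $\mathbb E|m(t_1)|^2$ and hence $\mathbb E|x_i(t_1)|^2$ are bounded. Lemma 2.1 gives
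$$L_N\le C\Big(\alpha^2|\Lambda|^2+\frac{1+|U_\alpha(0)^{-1}|^2+\|z\|^2}{N}+\sqrt{\frac{|\mathcal T_h|\log N}{N}}\Big).$$

(i) Take $h=N^{-1/4}$. The first two terms are $O(h^2+1/(Nh^2))=O(N^{-1/2})$. Since $\det U$ is analytic and not identically zero, $|\mathcal T_h|\le Ch^c$. So the last term is $o(N^{-1/2})$.

(ii) Here $\Lambda=0$, and $|U(t)^{-1}|$ is at most $C$ divided by the distance from $t$ to the zeros. Hence $|\mathcal T_h|\le Ch$ and $\|z\|^2\le C/h$. Take $h=(N\log N)^{-1/3}$.

(iii) The triple $\psi=0$, $p_0=S(0)\xi(0)$, $dm=S\,dw$ satisfies (6) and has $\mathcal E=O(1/N)$. $\square$

## III. Lower Bounds for Decentralized Control

In this section we also assume nondegeneracy.

**(ND)** The matrix $\sigma$ is square and invertible. The $x_i(0)$ are i.i.d. Gaussian with a fixed positive definite covariance.

### A. Averages of Decentralized Decisions

Fix a decentralized $u$, and put $\theta=\sigma^{-1}g$ and $\beta_i=\sigma^{-1}B\psi_i$. By (5), $x_i$ generates the same filtration as $(x_i(0),y_i)$, where
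$$y_i(t)=W_i(t)+\int_0^t(\theta+\beta_i)\,ds.$$
In the next two lemmas, $Z_i$ is a real function of the path $x_i$ and $Z=Z^{(N)}$. The number $\varepsilon$ is an upper bound for each of $1/N$, $\|\theta\|^2$, $\|\theta+\beta\|_N^2$ and $\frac1N\sum_i\mathbb EZ_i^2$.

**Lemma 3.1.** $\mathbb E|Z-\mathbb EZ|\le5\varepsilon$.

*Proof.* The law of a Brownian motion with adapted drift $v$ has relative entropy at most $\frac12\|v\|^2$ with respect to Wiener measure [14, Proposition 1]. Apply this conditionally on $\mathcal F_0$. The joint law of $(x_i(0),y_i)_{i\le N}$ has entropy at most $N\varepsilon/2$ relative to a product measure, and hence also relative to the product of its own marginals.

Clip $Z_i$ to $[-1,1]$, obtaining $\tilde Z_i$. This changes $Z-\mathbb EZ$ by at most $2\varepsilon$ in $L^1$. Put $\Sigma=\sum_i(\tilde Z_i-\mathbb E\tilde Z_i)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the mean of $e^{|\Sigma|/2}$ under the product of marginals is at most $2e^{N\varepsilon/4}$. The variational formula for entropy gives
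$$\tfrac12\mathbb E|\Sigma|\le N\varepsilon/2+\log2+N\varepsilon/4.$$
Thus $\mathbb E|\Sigma|/N\le3\varepsilon$. $\square$

The next lemma gains a logarithm by removing a linear term.

**Lemma 3.2.** There is $\varepsilon_0>0$ with the following property. If $N^{-2/3}\le\varepsilon\le\varepsilon_0$, there are a number $\bar c$ and a deterministic row function $\ell$ such that
$$\|\ell\|^2\le C\varepsilon\log\frac1\varepsilon,\qquad\mathbb E\Big|Z-\bar c-\int_0^T\ell\theta\,dt\Big|\le\frac{C\varepsilon}{\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* See Appendix B. $\square$

Such a linear term only perturbs $U$ and $V$. For a deterministic matrix function $\ell\in L^2$, define
$$[b,a](t)=\int_t^T\ell(r)[G,R_2^{-1}]\Phi(r,t)\,dr.$$
Write $\doteq$ for equality up to an $\mathcal F_0$-measurable term. Variation of constants in (4) gives
$$\int_0^T\ell g\,dt\doteq\int_0^T\big(bB\psi^{(N)}dt+b\,dw+a\,dm\big).\tag{11}$$
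The Cauchy–Schwarz inequality and (1) give
$$|a(t)|+|b(t)|\le C\|\ell\|,\qquad|a(t)-a(t')|\le C\|\ell\|\,|t-t'|^{1/2},\tag{12}$$
$$\tfrac d{dt}(U-a)=(V+b+\ell)R_2^{-1}+(U-a)(A+G)^T.\tag{13}$$

### B. Arbitrary Decentralized Controls

**Theorem 3.1.** Assume (A0), (A1), (A2′) and (ND).

(i) Let $s_0$ be the least singular value of $U(0)$. Then
$$L_N+1/N\ge c\min\{N^{-1/2},\,(Ns_0^2)^{-1}\}.$$
In particular, if $\det U(0)=0$, then $L_N\asymp N^{-1/2}$ for large $N$.

(ii) If $\det U$ takes a negative value on $[0,T]$, then $L_N\ge c(\log N)^{1/3}N^{-2/3}$ for large $N$.

(iii) If (A4) holds and $B^T(S-K)\not\equiv0$, then $L_N\ge c/N$ for large $N$.

*Proof.* Fix a decentralized $u$ and let $Z$ be the right side of (6). Lemma 3.1 applies to its coordinates with $\varepsilon=C\mathcal E$. For (i) and (ii), it suffices by Lemma 2.1 to bound $\mathcal E$ from below.

(i) We may assume $s_0\le c_0/2$, since otherwise $\mathcal E\ge 1/N$ suffices. Choose a unit $\lambda$ with $|\lambda^TU(0)|=s_0$. Apply $\mathbb E_0-\mathbb E$ to (6) and use (2):
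$$cN^{-1/2}\le\mathbb E|\lambda^TV(0)\xi(0)|\le s_0\sqrt{\mathcal E}+C\mathcal E.$$
One of the two terms on the right is at least half the left side.

(ii) *Step 1: a window estimate.* Suppose that $\hat U,\hat V$ are deterministic and
$$\int_0^T(\hat U\,dm-\hat V\,dw)\doteq\Delta.$$
Put $\tau=\kappa/(N\mathcal E)\le\kappa$. Suppose that $|\lambda^T\hat U|\le C_1\tau$ and $|\lambda^T\hat V|\ge c_0/2$ on some interval $[t',t'+\tau]\subset[0,T]$, for a unit $\lambda$. Applying $\mathbb E_{t'+\tau}-\mathbb E_{t'}$ gives
$$c\sqrt{\tau/N}\le C_1\tau\sqrt{\mathcal E}+2\mathbb E|\Delta|.$$
For a small constant $\kappa$, depending only on $C_1,c_0,\sigma$, it follows that
$$\mathbb E|\Delta|\ge\frac{c}{N\sqrt{\mathcal E}}.\tag{14}$$

*Step 2: the power of $N$.* Take $(\hat U,\hat V)=(U,V)$, a zero $t'$ of $\det U$, and $\lambda^TU(t')=0$. The hypotheses of Step 1 hold by (2) and smoothness. With $\Delta=Z-\mathbb EZ$, Lemma 3.1 and (14) give $\mathcal E\ge cN^{-2/3}$.

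*Step 3: the logarithm.* We may assume $\mathcal E\le N^{-3/5}$. By Step 2, Lemma 3.2 applies with $\varepsilon=C\mathcal E$ for a large $C$. Absorbing $\sigma^{-1}$ into $\ell$, we get $Z\doteq\int\ell g\,dt+\Delta_1$, where
$$\|\ell\|^2\le C\mathcal E\log N,\qquad\mathbb E|\Delta_1|\le C\mathcal E/\sqrt{\log N}.$$
By Lemma 3.1 and rescaling, $\int bB\psi^{(N)}dt$ differs from its mean by at most $C\|\ell\|\mathcal E$ in $L^1$. So (6) and (11) give the identity of Step 1 with
$$\hat U=U-a,\qquad\hat V=V+b,\qquad\mathbb E|\Delta|\le C\mathcal E/\sqrt{\log N}.$$

By (12), $a$ and $b$ tend to zero uniformly. Hence $\det\hat U$ still changes sign, and has a zero $t'$ bounded away from $T$. Choose a unit $\lambda$ with $\lambda^T\hat U(t')=0$. Since $N\mathcal E^2\log N\to0$, we have $\|\ell\|^2\le\tau$ for large $N$. On $[t',t'+\tau]$, (12) then gives
$$|\lambda^T\hat U|\le C\tau+C\|\ell\|\sqrt\tau\le C_1\tau,$$
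with $C_1$ independent of $\kappa$. The bound on $\lambda^T\hat V$ follows from (2). Now (14) yields $\mathcal E^{3/2}\ge c\sqrt{\log N}/N$.

(iii) Let $\psi^*$ be the value of $\psi^{(N)}$ at the centralized optimum. It is linear in $(\xi(0),w)$, so $\sqrt N\psi^*$ has mean zero and a law independent of $N$.

Suppose $\psi^*=0$. Then (7) gives $p=S\xi$, and $\xi(t)$ is a nondegenerate Gaussian vector. The optimality condition $R_1\bar u^*+B^Tp=0$ forces $B^T(S-K)\equiv0$, a contradiction.

Hence, for some deterministic $\varphi\in L^2$, the variable $\zeta=\int\varphi\psi^*dt$ has $\mathbb E|\zeta|=cN^{-1/2}$. The difference $\psi^{(N)}-\psi^*$ is a bounded linear function of $u^{(N)}-\bar u^*$, so (8) gives $\|\psi^{(N)}-\psi^*\|^2\le CL(u)$. Lemma 3.1 for $\int\varphi\psi^{(N)}dt$ now gives
$$cN^{-1/2}\le C\sqrt{L(u)}+C\big(L(u)+1/N\big),$$
which proves (iii). $\square$

### C. Affine Controls

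**Theorem 3.2.** Assume (A0), (A1), (A2′) and (ND). If $\det U$ takes a negative value on $[0,T]$, then $L_N^{\rm aff}\asymp1$ for large $N$.

*Proof.* The control $u=0$ gives the upper bound. For the lower bound, suppose that an affine $u$ has $\mathcal E$ below a small constant. Solving a linear Volterra equation with an $L^2$ kernel, we obtain from (5)
$$\psi_i(t)\doteq\int_0^tk_i(t,s)\,(\sigma\,dW_i+g\,ds)$$
with deterministic $L^2$ kernels $k_i$. Since
$$\|\psi_i\|\ge\|\psi_i-\mathbb E_0\psi_i\|\ge(c-\|g\|)\,|k_i|_{L^2},$$
we have $|k^{(N)}|_{L^2}\le C\sqrt{\mathcal E}$.

For a deterministic matrix function $\varphi\in L^2$, put $\ell_i(s)=\int_s^T\varphi(t)k_i(t,s)\,dt$ and $\ell=\ell^{(N)}$. Let $a,b$ correspond to $\ell$. Fubini's theorem and (11) give
$$\int_0^T(\varphi-bB)\psi^{(N)}dt\doteq\frac1N\sum_i\int_0^T(b+\ell_i)\sigma\,dW_i+\int_0^Ta\,dm.$$
The linear map $\varphi\mapsto bB$ has norm at most $C\sqrt{\mathcal E}<1/2$. We can therefore choose $\varphi$ with $\varphi-bB=VB$, and then $\sup|a|\le C\sqrt{\mathcal E}$.

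Write $dm=\sum_i\zeta_i\,dW_i$. Comparing integrands with (6) gives $(U-a)\zeta_i=(V+b+\ell_i)\sigma/N$. Thus the deterministic function $\bar\zeta=\sum_i\mathbb E\zeta_i\,\sigma^{-1}\in L^2$ satisfies $(U-a)\bar\zeta=V+b+\ell$. By (13),
$$\tfrac d{dt}(U-a)=(U-a)\big(\bar\zeta R_2^{-1}+(A+G)^T\big),\qquad(U-a)(T)=I.$$
Liouville's formula gives $\det(U-a)>0$ on $[0,T]$. For small $\mathcal E$, this contradicts the negative value of $\det U$. Hence $\mathcal E\ge c$, and Lemma 2.1 completes the proof. $\square$

**Remark 3.1.** For $\psi=0$, the last paragraph applies with $a=b=\ell=0$ and needs no smallness. So under (ND), the closed loop of $\hat u$ has a square-integrable solution if and only if (A4) holds.

## IV. An Example

By Remark 2.2, two state dimensions are necessary. Take $A=0$, $\eta=0$, $R_1=1$, $\Gamma=\sigma=R_2=I_2$, independent standard Gaussian initial states, and
$$G=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\-6\end{bmatrix},\qquad Q=H=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
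Then $\bar Q=0$ and $K\equiv H$. The first row of $e^{Gr}$ is $e^{-r}(1,r)$, and $\int_0^\infty e^{-2r}(1+r^2)\,dr=3/4$. So (A2′) holds with $\delta=1/4$ for every $T$.

The first row of $e^{(\bar A+G)r}$ is $\frac15(2e^r+3e^{-4r},\ e^r-e^{-4r})$. With $s=T-t$, equation (1) gives
$$U(t)e^{G^Ts}=I-H\int_0^se^{(\bar A+G)r}e^{G^Tr}dr.$$
Hence $\det U(t)=e^{2s}(1-\phi(s))$, where
$$\phi(s)=\frac15\int_0^s\big(2+3e^{-5r}+r(1-e^{-5r})\big)dr.$$
Since $\phi'\ge2/5$, the equation $\phi(s)=1$ has exactly one root $T_*\approx1.589$, and it is simple. Also (3) gives $B^T\dot S(T)=(8,-1)$, so $B^T(S-K)\not\equiv0$. For fixed $T$ and large $N$, the theorems give the following exact orders.

| Horizon | Least loss $L_N$ | Linear control |
|---|---|---|
| $T<T_*$ | $N^{-1}$ | $\hat u$ attains this order |
| $T=T_*$ | $N^{-1/2}$ | the closed loop of $\hat u$ has no $L^2$ solution |
| $T>T_*$ | $(\log N)^{1/3}N^{-2/3}$ | $L_N^{\rm aff}\asymp1$ |

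The constant in Theorem 3.1(i) is uniform for $T\in[T_*/2,T_*]$, and $s_0\to0$ as $T\uparrow T_*$. Consequently $\sup_{T<T_*}L_N\ge cN^{-1/2}$ for large $N$, although (A4) holds at each of these horizons.

For fixed $T>T_*$, the last row persists under small changes of the coefficients that preserve (A1), because (A2′) and a simple interior zero are stable.

## V. Concluding Remarks

Under (A0), (A1) and (A2′) alone, $N^{-1/2}$ is the best rate valid for all finite-horizon models of [1]. It improves to $1/N$ under (A4). For nondegenerate Gaussian data beyond a sign change of $\det U$, asymptotic optimality remains possible, but only by nonlinear controls.

We have not determined the exact order when $\det U$ has multiple interior zeros. We have also not treated the infinite-horizon problem of [1], where assumption (A8) takes the place of (A4).

## Appendix A: Proof of Lemma 2.3

*Step 1: what an agent observes.* Split $[t_1,t_2)$ into consecutive intervals $I_1',I_1,I_2',I_2,\dots$, with $|I_k'|=|I_k|=2^{-k-1}(t_2-t_1)$. Before $t_2$ we have $\psi=0$. So $\tilde x_i=x_i-\xi$ solves
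$$d\tilde x_i=\bar A\tilde x_i\,dt+\sigma\,dW_i-dw,$$
whatever $D$ is. By (7) and (10), $Up-V\xi=\alpha\Lambda\xi(t_1)+\mathbb E_tD$ on $[t_1,t_2]$. With $\hat G=G+R_2^{-1}U^{-1}V$, equation (5) gives there
$$UR_2\big[dx_i-(\bar A+\hat G)x_i\,dt\big]-\alpha\Lambda x_i(t_1)\,dt=\mathbb E_tD\,dt+UR_2\sigma\,dW_i-\big[UR_2\hat G\tilde x_i+\alpha\Lambda\tilde x_i(t_1)\big]dt.$$
Agent $i$ averages the left side over $I_k$. Since $\tilde x_i(0)=x_i(0)-\xi(0)$, it can also remove the explicit term in $x_i(0)$. It obtains
$$Y_{ik}=\frac1{|I_k|}\int_{I_k}\mathbb E_tD\,dt+n_{ik}.$$
Here $n_{ik}$ is a bounded matrix times $\xi(0)$, plus a centered Gaussian vector with covariance $O(2^k)$. It is measurable at the right end of $I_k$, and it does not depend on the choice of $D$.

We construct $D$ separately for each coordinate in an orthonormal basis of $\mathcal R$. From now on $X$, $D$, $Y_{ik}$ and $n_{ik}$ are scalars.

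*Step 2: the martingale.* Put $M_k=4^kC_2\sqrt{\log N}$ and
$$\Omega_k=\{|X|>M_k\}\cup\{\max_i|n_{ik}|\ge M_k/4\}.$$
For any random variable $\zeta$, summing a geometric series gives $\sum_kM_{k+1}^2\mathbb P(|\zeta|\ge M_k/8)\le C\mathbb E\zeta^2$. Apply this to $X$ and to $C|\xi(0)|$. For the Gaussian parts, use a union bound over $i$ with $C_2$ large. We obtain
$$\sum_kM_{k+1}^2\,\mathbb P(\Omega_k)\le C/N.\tag{A.1}$$

Let $D_0=X$ and define $D_k$ as follows.

- If $k=1$ and $|X|\le M_1$, round $X$ to $0$ or $\operatorname{sgn}(X)M_1$.
- If $k>1$, $|X|\le M_k$ and $\Omega_{k-1}$ occurs, round $D_{k-1}$ to $-M_k$ or $M_k$.
- In all other cases, put $D_k=D_{k-1}$.

Each rounding is random and preserves the conditional mean. It uses the increment of $W_1$ on $I_k'$. It is possible because in these cases $|D_{k-1}|\le M_k$.

By (A.1), there is almost surely a last index $j$ for which $\Omega_j$ occurs. Put $j=0$ if there is none. A rounding takes place at stage $j+1$, and none afterwards. Set $D=D_{j+1}$. Since $\sup_k|D_k|\le M_{j+1}\in L^2$, we have $\mathbb E_{t_1}D=X$ and $\mathbb E_tD=D_k$ for $t\in I_k$. Moreover,
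$$\mathbb ED^2\le M_1\mathbb E|X|+\sum_kM_{k+1}^2\mathbb P(\Omega_k),$$
which is the required bound.

*Step 3: decoding.* We now have $Y_{ik}=D_k+n_{ik}$. Say that agent $i$ has an alarm at stage $k$ if $|Y_{ik}|>M_k/2$. For $k>j+1$,
$$|Y_{ik}|<M_{k-1}+M_k/4=M_k/2,$$
so there is no alarm. If $D=\pm M_{j+1}$, every agent has an alarm of the correct sign at stage $j+1$. Otherwise $j=0$ and $D=0$, and there are no alarms at all. Thus $D=\operatorname{sgn}(Y_{ik})M_k$ for the last alarm $k$ of agent $i$, and $D=0$ if there is none. $\square$

## Appendix B: Proof of Lemma 3.2

Put $M^2=\gamma\log(1/\varepsilon)$, where $\gamma>0$ is fixed in Step 3 and $\varepsilon_0$ is so small that $M\ge1$. Write $\lesssim$ for an inequality up to a factor $Ce^{CM^2}$, with $C$ independent of $\gamma$. Write $\operatorname{av}$ for the average over $i$. Note that $1/N\le\varepsilon^{3/2}$.

*Step 1: localization.* Represent $Z_i$ as a Borel functional, and $\beta_i$ as a predictable functional, of $(x_i(0),y_i)$. Let $\nu$ be the first time, capped at $T$, at which $\int_0^t|\theta|^2$ reaches $M^2$ or some $\int_0^t|\beta_i|^2$ reaches a level $M'$. Choose $M'$ so large that
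$$\mathbb P(\nu<T)\le2\varepsilon/M^2.$$
No estimate below depends on $M'$.

Put $\theta'=\theta\mathbf 1_{t\le\nu}$ and $y_i'=W_i+\int_0^{t\wedge\nu}(\theta+\beta_i)\,ds$. Let $\beta_i'$ be the functional $\beta_i$ evaluated at $(x_i(0),y_i')$, switched off once its energy reaches $M'$. It equals $\beta_i$ up to $\nu$. By Girsanov's theorem, add the drifts $\beta_i'$ after $\nu$. This gives a measure $\mathbb P'$ that agrees with $\mathbb P$ on $\mathcal F_\nu$, and independent $\mathbb P'$-Brownian motions $W_i'$, such that
$$dy_i'=dW_i'+(\theta'+\beta_i')\,dt.$$

Let
$$\rho_i=\exp\Big(-\int_0^T\theta'^{\,T}dW_i'-\tfrac12\int_0^T|\theta'|^2dt\Big).$$
Under $\rho_i\mathbb P'$, the process $y_i'$ solves the autonomous equation with drift functional $\beta_i'$. That drift has bounded energy. So the law $\mu_i$ of $(x_i(0),y_i')$ is uniquely determined, and is equivalent to the initial law times Wiener measure. Likewise, for $i\ne j$, the two pairs have law $\mu_i\otimes\mu_j$ under $\rho_i\rho_j\mathbb P'$.

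Consequently, for Hilbert-space-valued functions $\varphi_i$ of $(x_i(0),y_i')$, the variables $\rho_i\varphi_i$ are uncorrelated under $\mathbb P'$ and have means $\mu_i(\varphi_i)$. Hence
$$\mathbb E'\big|\operatorname{av}\rho_i\varphi_i-\operatorname{av}\mu_i(\varphi_i)\big|^2\le\varepsilon^{3/2}\operatorname{av}\mathbb E'[\rho_i^2|\varphi_i|^2].\tag{B.1}$$
For each fixed real $k$ we have $\mathbb E'\rho_i^k\lesssim1$. By Hölder's inequality, for scalar $\varphi_i\ge0$,
$$\mathbb E'[\rho_i^k\varphi_i]\lesssim\mu_i(\varphi_i^{4/3})^{3/4}.\tag{B.2}$$
Finally,
$$\mathbb E'(\sqrt{\rho_i}-1)^2=2(1-\mathbb E'\sqrt{\rho_i})\le-\mathbb E'\log\rho_i\le\varepsilon/2.\tag{B.3}$$

*Step 2: martingale representation.* Let $Z_i'$ be the functional $Z_i$ evaluated at $(x_i(0),y_i')$ and clipped to $[-M,M]$. Then
$$\operatorname{av}\mathbb E'Z_i'^2\le\varepsilon+M^2\mathbb P(\nu<T)\le3\varepsilon.$$
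Since $\rho\le2+2(\sqrt\rho-1)^2$, (B.3) gives $\operatorname{av}\mu_i(Z_i'^2)\le7M^2\varepsilon$.

The martingale representation property is preserved by an equivalent change of measure [15, Ch. III, §5]. Applying it under $\mu_i$ gives
$$Z_i'=c_i(x_i(0))+\int_0^Tq_i\,(dW_i'+\theta'dt),$$
where $q_i$ is a predictable functional of $(x_i(0),y_i')$. Put $v_i=\int_0^T|q_i|^2dt$. The Burkholder–Davis–Gundy and Doob inequalities and $|Z_i'|\le M$ give
$$\operatorname{av}\mu_i(v_i^r)\lesssim\varepsilon\quad\text{for each fixed }r\ge1.\tag{B.4}$$
Define $\bar c=\operatorname{av}\mu_i(Z_i')$ and $\ell=\operatorname{av}\mu_i(q_i)$. Then $|\bar c|\le M$ and $\|\ell\|^2\le7M^2\varepsilon$.

*Step 3: linearization under $\mathbb P'$.* By independence, $\operatorname{av}c_i(x_i(0))-\bar c$ has second moment $\lesssim\varepsilon^{5/2}$. By orthogonality, (B.2) and (B.4), the average of the integrals $\int q_i\,dW_i'$ has second moment $\lesssim\varepsilon^{3/2}\varepsilon^{3/4}=\varepsilon^{9/4}$. Next write
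$$q^{(N)}-\ell=(\operatorname{av}\rho_iq_i-\ell)+\operatorname{av}(1-\rho_i)q_i.$$
By (B.1), (B.2) and (B.4), the first term has mean squared $L^2(0,T)$ norm $\lesssim\varepsilon^{9/4}$. By Cauchy–Schwarz, the squared norm of the second is at most $\Xi_1\Xi_2$, where
$$\Xi_1=\operatorname{av}\rho_iv_i,\qquad\Xi_2=\operatorname{av}\,(1-\rho_i)^2/\rho_i.$$
The same three estimates give $\mathbb E'\Xi_1^2\lesssim\varepsilon^2+\varepsilon^{9/4}$. Extracting one factor $|\sqrt{\rho_i}-1|$ and using (B.3) gives
$$\mathbb E'\Xi_2^2\le\operatorname{av}\mathbb E'[(1-\rho_i)^4\rho_i^{-2}]\lesssim\varepsilon^{1/2}.$$
Therefore $\mathbb E'\int_0^T|q^{(N)}-\ell|^2dt\lesssim\varepsilon^{5/4}$. Since $\mathbb E'\int_0^T|\theta'|^2dt\le\varepsilon$, we conclude that
$$\mathbb E'\Big|\operatorname{av}Z_i'-\bar c-\int_0^T\ell\theta'dt\Big|\lesssim\varepsilon^{9/8}.\tag{B.5}$$
Fix $\gamma$ so small that the hidden factor is at most $C\varepsilon^{-1/16}$. The left side of (B.5) is then at most $C\varepsilon/M$.

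*Step 4: return to $\mathbb P$.* Let $\Delta=Z-\bar c-\int_0^T\ell\theta\,dt$. On $\{\nu=T\}$ the two measures agree, $y_i'=y_i$ and $\theta'=\theta$. Clipping costs at most $\operatorname{av}\mathbb EZ_i^2/M\le\varepsilon/M$. So $\mathbb E[|\Delta|;\nu=T]\le C\varepsilon/M$. On the complement, Cauchy–Schwarz gives
$$\mathbb E[|\Delta|;\nu<T]\le(1+\|\ell\|)\sqrt\varepsilon\,\frac{\sqrt{2\varepsilon}}M+M\,\frac{2\varepsilon}{M^2}\le\frac{C\varepsilon}M.$$
This proves the lemma. $\square$
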